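# The Price of Coordination in Finite-Sample Multi-Robot Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known finite-sample guarantee for the *tensor roadmap* halves the covering radius that suffices for one robot. In dimension $d$ this multiplies the number of samples per robot by $2^d$. We determine how much of this factor is necessary for $R$ identical translating robots, when the samples are chosen without knowing the robots' shape, the obstacles or the query. Let the clearance $\delta$ tend to zero, and then let $d$ grow. Uniformly in $R$, solving every $\delta$-clear problem takes $(c(R,d)+o(1))^d$ times as many samples per robot as it does for one robot, where

$$c(R,d)=\frac{\sqrt{2+2\sqrt{1-R^{-2/d}}}}{(R+1)^{1/(2R)}}.$$

The base is about $1.075$ for two robots, stays within $\sqrt2+o(1)$ for teams of subexponential size, and reaches $2$ only for superexponential teams. For balls of diameter at least $\delta$, the factor drops to at most $(1+o(1))^d\ln(2R)$. Finally, for every fixed stretch and subexponential $R$, we obtain near-optimal tensor roadmaps with exponentially fewer samples than previous work.

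## I. Introduction

A standard approach to multi-robot motion planning (MRMP) builds a probabilistic roadmap (PRM) for each robot and searches the tensor product of these graphs. Dayan, Solovey, Pavone and Halperin [1] proved that finitely many samples, fixed in advance, make this product near-optimal for every problem with clearance $\delta$.

Their guarantee charges a price for coordination. If any solution will do, one robot needs samples with covering radius just below $\delta$. As soon as there are two robots, the prescribed radius is below $\delta/2$, because two robots that snap to their samples may drift toward each other. This makes each sample set $2^d$ times larger, and the tensor roadmap $2^{dR}$ times larger. We ask whether a robot really needs more samples because it has teammates, and if so, how many more.

**Related work.** Tensor roadmaps underlie dRRT [4] and dRRT* [5], whose guarantees are asymptotic. Tsao, Solovey and Pavone [2] introduced $(\varepsilon,\delta)$-completeness for one robot and proved a volumetric lower bound on the sample size. The staggered grid of [1] improved their upper bound, and Panasoff and Solovey [3] improved it again with the lattice $A_d^*$. These constructions are all coverings by balls. Even the nearly optimal coverings of Rogers [6] leave the factor $2^d$ in the multi-robot analysis of [1] untouched. We know of no published lower bound that separates several robots from one.

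Our proofs borrow several tools. The volume in Lemma 2 is a hard-sphere Mayer integral, and such integrals have been studied in high dimension [7]. We claim no novelty for its estimate when $R$ is fixed. For large $R$ we use the container method of Kleitman and Winston [8]. Our sample sets are random and periodic, as in [6], and we analyze them with Haxell's theorem on independent transversals [9], [10]. The idea that short random lists still admit a conflict-free choice is familiar from palette sparsification [11].

**Contribution.** We consider identical robots that translate in $\mathbb R^d$.

1. For sample sets that must work for every robot shape, we find the exact exponential rate in $d$ of the sample size needed for completeness, for every $R$ (Theorem 1). The lower bound uses nonconvex robots that interlock.
2. For balls of diameter at least $\delta$, coordination costs at most a factor $(1+o(1))^d\ln(2R)$ (Theorem 8).
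3. For every shape, fixed stretch $\varepsilon$ and $\ln R=o(d)$, we lower the base of the sample bound of [1] from $2.922(1+2/\varepsilon)$ to $\sqrt2(1+2/\varepsilon)$ (Theorem 10).

Sections II, III and IV present these results in order. Section V discusses their limits and future work.

## II. Sample complexity of tensor roadmaps

### A. Basics of multi-robot motion planning

Let $B_\rho(x)$ be the closed ball of radius $\rho$ around $x$, let $B_\rho=B_\rho(0)$, and let $\kappa_d$ be the volume of $B_1\subset\mathbb R^d$. By Stirling's formula, for $d\ge2$,

$$\frac1{2\sqrt d}\left(\frac{2\pi e}{d}\right)^{d/2}\le\kappa_d\le\left(\frac{2\pi e}{d}\right)^{d/2}.\tag{1}$$

An MRMP problem consists of a compact body $S\subset\mathbb R^d$, an arbitrary free space $\mathcal C^f\subset[0,1]^d$, and a start and a goal for each of $R$ robots. A robot at configuration $q$ occupies $q+S$. Thus a composite configuration $(q_1,\dots,q_R)$ is *free* if $q_i\in\mathcal C^f$ and $q_i-q_j\notin S-S$ for all $i\ne j$. It is *$\delta$-clear* if $B_\delta(q_i)\subset\mathcal C^f$ for all $i$ and every two robots are more than $\delta$ apart. This is the definition of [1] for translating robots with equal clearances.

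A solution is a continuous trajectory $\Sigma=(\sigma_1,\dots,\sigma_R)$ of free configurations from the starts to the goals. Its cost is the sum $\sum_i\|\sigma_i\|$ of the lengths. A solution is $\delta$-clear if all its configurations are, and $\mathrm{OPT}_\delta$ is the infimum of the costs of such solutions.

### B. Tensor roadmaps and completeness

Given a sample set $\mathcal X_i$ and a radius $r_i$, the PRM graph of robot $i$ has as vertices its start, its goal and $\mathcal X_i\cap\mathcal C^f$. Its edges are the segments in $\mathcal C^f$ of length at most $r_i$ between vertices.

A vertex of the tensor roadmap (TR) places every robot at a vertex of its graph. Along a TR edge each robot stays put or follows an edge of its graph, and the composite motion is linear. Only collision-free vertices and edges are kept.

**Definition 1** (Completeness [1]). The sets $\mathcal X_i$ and radii $r_i$ are *$(\varepsilon,\delta)$-complete* if, for every problem with a $\delta$-clear solution, the TR contains a solution of cost at most $(1+\varepsilon)\mathrm{OPT}_\delta$. For $\varepsilon=\infty$ any solution is accepted.

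Let $N_R(d,\delta)$ be the minimum of $\max_i|\mathcal X_i|$ over all $(\infty,\delta)$-complete choices. We measure it in samples per $\delta$-ball:

$$P_R(d)=\limsup_{\delta\to0}\ \kappa_d\,\delta^d\,N_R(d,\delta).$$

**Theorem 1** (The price of coordination). *For identical translating robots of arbitrary compact shape:*

1. *As $d\to\infty$, $P_R(d)=(c(R,d)+o(1))^d$ uniformly in $R\ge1$, where*
$$c(R,d)=\frac{\sqrt{2+2s(R,d)}}{(R+1)^{1/(2R)}},\qquad s(R,d)=\sqrt{1-R^{-2/d}}.$$
2. *For every fixed $d\ge2$, $\liminf_{R\to\infty}P_R(d)\ge2^d$.*

*For $d\ge3$ the lower bounds hold even if the body is required to be connected.*

Since $c(1,d)=1$, part 1 also describes the ratio between $R$ robots and one.

### C. Joint covers

Both directions of the proof concern one convex body. With the convention $e_0=0$, let

$$K_R=\{(e_1,\dots,e_R)\in(\mathbb R^d)^R:\ \|e_i-e_j\|\le1\text{ for all }0\le i<j\le R\}.$$

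If $x$ is $\delta$-clear, then every configuration in $x+\delta K_R$ is free.

**Definition 2** (Joint cover). Sets $\mathcal X_1,\dots,\mathcal X_R\subset\mathbb R^d$ form a *joint $\beta$-cover* if $x+\beta K_R$ meets $\mathcal X_1\times\dots\times\mathcal X_R$ for every $x\in(\mathbb R^d)^R$.

The property is preserved when the sets are translated independently. Our sets will be periodic. By averaging, a periodic set with $\mu$ points per unit volume (its *density*) has a translate with at most $\mu$ points in $[0,1]^d$. So for upper bounds it suffices to bound densities.

To prove an estimate uniformly in $R$, it suffices to show that every sequence of pairs $(R,d)$ with $d\to\infty$ has a subsequence on which the estimate holds. Put $\beta_s=(2+2s)^{-1/2}$. We may therefore assume one of two regimes:

- **Fixed team.** $R$ is constant, and $c(R,d)\to\sqrt2\,(R+1)^{-1/(2R)}$.
- **Growing team.** $R\to\infty$ and $s(R,d)\to s^*\in[0,1]$. Then $c(R,d)\to1/\beta_{s^*}$ and $R^{-1/d}\to\sqrt{1-s^{*2}}$.

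We also use an estimate for lenses. Take two balls with fixed radii and a fixed distance between their centers, whose boundaries cross in a sphere of radius $w>0$. Their intersection contains a cone of fixed height over a $(d-1)$-ball of radius $w$. Hence its volume is at least

$$(w-o(1))^d\kappa_d.\tag{2}$$

Moving the centers closer does not decrease this volume.

### D. Proof of Theorem 1: the lower bound

We first bound the volume of $K_R$. We then build problems that force all the robots to stand on samples at the same time. Write $v_R(d)=(\operatorname{vol}K_R)^{1/R}/\kappa_d$.

**Lemma 2.** *Uniformly in $R$, $v_R(d)\le(c(R,d)-o(1))^{-d}$. For fixed $d$, $\limsup_{R\to\infty}v_R(d)\le2^{-d}$.*

*Proof.* The body $K_R$ lies in the ellipsoid $\sum_{0\le i<j\le R}\|e_i-e_j\|^2\le R(R+1)/2$. This quadratic form consists of $d$ copies of the $R\times R$ matrix $(R+1)I-\mathbf 1\mathbf 1^{\top}$, whose determinant is $(R+1)^{R-1}$. Hence

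$$\operatorname{vol}K_R\le\kappa_{dR}\,R^{dR/2}\left(\frac{R+1}{2^R}\right)^{d/2}.$$

By (1), $v_R(d)\le2\sqrt d\,\big((R+1)^{1/R}/2\big)^{d/2}$. This settles fixed teams, and growing teams with $s^*=0$.

Now let $s^*>0$. Fix $s\in(0,s^*)$, and put $\beta=\beta_s$ and $V=\kappa_d\beta^d$. Call two points *far* if their distance exceeds $1$. Two independent uniform points of $B_\beta$ are far with probability

$$p=V^{-2}\int_{\|u\|>1}\operatorname{vol}(B_\beta\cap B_\beta(u))\,du.$$

Restrict the integral to $1<\|u\|\le u_1$, apply (2), and let the constant $u_1$ decrease to $1$. This gives

$$p\ge\left(\frac{\sqrt{\beta^2-1/4}}{\beta^2}-o(1)\right)^d=\left(\sqrt{1-s^2}-o(1)\right)^d.$$

By the Riesz rearrangement inequality [14, Theorem 3.7], a ball maximizes the measure of pairs at distance at most $1$ among sets of a given volume. The fraction of far pairs in a ball grows with its radius. So in every set of finite volume at least $V$, that fraction is at least $p$.

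For $A\subset B_1$ with $\operatorname{vol}A>2V$, define

$$L(A)=\{a\in A:\ \operatorname{vol}(A\setminus B_1(a))<\tfrac p2\operatorname{vol}A\}.$$

Then $\operatorname{vol}L(A)\le\frac12\operatorname{vol}A$. Otherwise $L(A)$ would have volume above $V$ and a fraction of far pairs below $p$.

Given $(e_1,\dots,e_R)\in K_R$, start from $A=B_1$ and repeat the following step while $\operatorname{vol}A>2V$.

- If all the $e_i$ lie in $L(A)$, record $0$ and replace $A$ by $L(A)$.
- Otherwise record the first $i$ with $e_i\notin L(A)$ and replace $A$ by $A\cap B_1(e_i)$.

All the $e_i$ remain in $A$, and each step multiplies its volume by at most $1-p/2$. Since $V\ge2^{-d}\kappa_d$, there are at most $q=\lceil2d/p\rceil$ steps. Pad the record with zeros to length $q$.

The record and the points $e_i$ named in it determine the final set, which has volume at most $2V$. Each named point ranges over $B_1$, of volume at most $2^d\cdot2V$. Fubini's theorem therefore gives

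$$\operatorname{vol}K_R\le(R+1)^q\,2^{dq}\,(2V)^R.$$

Because $s<s^*$, we have $R\ge qe^{\gamma d}$ for some constant $\gamma>0$ and all large $d$. Also $\ln q=O(d)$ and $\ln(R+1)/R$ is decreasing, so $q(\ln(R+1)+d)/R\to0$. Thus $v_R(d)\le(2+o(1))\beta_s^d$. Let $s$ increase to $s^*$.

Finally, fix $d$ and a cubic tiling with cells of diameter $\eta$. The cells that contain $e_1,\dots,e_R$ form a set of diameter at most $1+2\eta$. By the isodiametric inequality its volume is at most $\kappa_d(1/2+\eta)^d$. The number of possible such sets is bounded independently of $R$. Hence $\limsup_R v_R(d)\le(1/2+\eta)^d$ for every $\eta>0$. ∎

Fix $\eta\in(0,1/2]$ and put $\lambda=1+2\eta$. Let $\pi$ be the polygonal path from $(10,0,\dots,0)$ through the origin to $(0,10,0,\dots,0)$. Let $A$ now be its closed $\lambda$-neighborhood, and set

$$T=\{y\in A^R:\ \|y_i-y_j\|\le\lambda\text{ for all }i,j\}.$$

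**Lemma 3.** *For almost every $x\in(0,1)^{dR}$ there is $\delta_0(x)>0$ with the following property. If $\delta<\delta_0(x)$ and the sets $\mathcal X_i$ are $(\infty,\delta)$-complete for some radii, then $x+\delta T$ meets $\prod_i\mathcal X_i$. For $d\ge3$, completeness for connected bodies suffices.*

*Proof.* Assume that the differences $x_i-x_j$, $i<j$, are nonzero and pairwise nonparallel. We build a body whose copies at $x_1,\dots,x_R$ are linked in pairs by loose ball-and-socket joints. For $R=1$ the body is a point. Suppose first that $d\ge3$.

*The skeleton.* For each $i<j$ choose a point $c_{ij}$, and put $u_{ij}=c_{ij}-x_i$ and $w_{ij}=c_{ij}-x_j$. The skeleton is the union of all the *rods* $[0,u_{ij}]$ and $[0,w_{ij}]$.

If rod $[0,a]$ of robot $k$ meets rod $[0,a']$ of robot $l\ne k$, then $x_k-x_l\in\operatorname{span}(a,a')$. For generic points $c_{ij}$ this forces $\{a,a'\}=\{u_{ij},w_{ij}\}$ and $\{k,l\}=\{i,j\}$ for some $i<j$. Generically $u_{ij}$ and $w_{ij}$ are also linearly independent, and $x_i-x_j=w_{ij}-u_{ij}$. So the only contact between robots $i$ and $j$ is at $c_{ij}$, between rod $u_{ij}$ of robot $i$ and rod $w_{ij}$ of robot $j$.

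*The joints.* Take a large $b$, depending on the skeleton and on $\eta$, and let $\rho=b+1+\eta$. For each $i<j$:

- Add a solid ball of radius $b\delta$ centered at $u_{ij}$.
- Add a sphere of radius $\rho\delta$ centered at $w_{ij}$, and delete the part of rod $w_{ij}$ inside it.
- Delete from this sphere the points at distance less than $2\delta$ from the ray $w_{ij}-\mathbb R_{\ge0}u_{ij}$. What remains is the *socket*.

For large $b$ the shortened rod is at least $2\delta$ away from that ray, so it stays attached to the socket. The resulting body $S$ is compact and connected.

At configuration $x$, the ball of robot $i$ is $(1+\eta)\delta$ away from the socket of robot $j$. Its rod leaves through the hole along the ray. All other pairs of rods of different robots are at positive distances independent of $\delta$. So $x$ keeps the robots more than $\delta$ apart when $\delta$ is small.

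For $d=2$, omit the rods and the holes. Generic points $c_{ij}$ give the same conclusion.

*The joints hold.* Suppose a ball is displaced by exactly $\lambda\delta$ from the center of its socket. Some point of the socket makes an acute or zero angle $\varphi$ with the displacement, where $\sin\varphi\le2/\rho$. In units of $\delta$, its squared distance from the center of the ball is

$$(\rho-\lambda)^2+2\rho\lambda(1-\cos\varphi)\le(b-\eta)^2+8\lambda/\rho<b^2$$

for large $b$. This is a collision.

*The problem.* Let $\mathcal C^f=\bigcup_i(x_i+\delta A)$. For small $\delta$ these tubes are disjoint and lie in the unit cube. Robot $i$ must travel between the ends of $x_i+\delta\pi$. Moving all the robots in formation along these paths is a $\delta$-clear solution, so the TR contains a solution too.

Write the configurations of that solution as $x+\delta y$. By continuity, each robot stays in its own tube, and the joints keep $\|y_i-y_j\|<\lambda$. Hence $y\in T$ throughout.

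At some vertex of the solution, $y_1$ is more than $\lambda$ away from both ends of $\pi$. Otherwise one edge would take $y_1$ from within $\lambda$ of the first end to within $\lambda$ of the second. The midpoint of that edge would be within $\lambda\le2$ of $(5,5,0,\dots,0)$, and hence outside $A$.

At this vertex no $y_j$ is an end of $\pi$. So no robot is at its start or goal, and every robot is at one of its samples. ∎

The outer measure of $\{x:\delta_0(x)>\delta\}$ tends to $1$ as $\delta\to0$. By Lemma 3 this set is covered by $\prod_i|\mathcal X_i|$ translates of $-\delta T$. Therefore

$$P_R(d)\ge\kappa_d\,(\operatorname{vol}T)^{-1/R}.\tag{3}$$

For $y\in T$, the first two coordinates of each $y_i$ lie in a planar set of area below $100$. The remaining coordinates lie in the body $\lambda K_R$ for dimension $d-2$. Letting $\lambda\to1$ and using $\kappa_d/\kappa_{d-2}=2\pi/d$, we obtain

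$$P_R(d)\ge\frac{2\pi}{100\,d\;v_R(d-2)}.$$

Since $c(R,d-2)\ge c(R,d)$, Lemma 2 gives the lower bound in part 1.

Also, $(y_i-y_1)_{i\ge2}\in\lambda K_{R-1}$, so $\operatorname{vol}T\le\operatorname{vol}A\cdot\operatorname{vol}(\lambda K_{R-1})$. Substituting this in (3), and letting $R\to\infty$ and then $\lambda\to1$, proves part 2.

### E. Proof of Theorem 1: the upper bound

We first reduce completeness to a statement about single configurations.

**Lemma 4.** *Let $\Sigma$ be a solution. Suppose that for each time $\tau$ there is a convex set $U_\tau$ of free configurations such that:*

1. *$U_\tau$ contains $\Sigma(\tau)$ and a point of $\prod_i\mathcal X_i$;*
2. *$\|z_i-\sigma_i(\tau)\|\le\delta$ for all $z\in U_\tau$ and all $i$;*
3. *for every $z$, the set $\{\tau:z\in U_\tau\}$ is open in $[0,1]$.*

*Then the TR with radii $2\delta$ contains a solution.*

*Proof.* Any two TR vertices in $U_\tau$ are adjacent, so $U_\tau$ determines a connected component of the TR. By condition 3 this component is locally constant in $\tau$, and hence constant. It contains $\Sigma(0)$ and $\Sigma(1)$. ∎

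Taking $U_\tau=\Sigma(\tau)+\delta\operatorname{int}K_R$ shows that every joint $\beta$-cover with $\beta<\delta$ is $(\infty,\delta)$-complete.

We construct joint covers inside the fine grid $\Gamma=d^{-2}\mathbb Z^d$, for large $d$. Every point of $\mathbb R^d$ is within $1/d$ of $\Gamma$. Let $Q=\Gamma/3\mathbb Z^d$, so that $\ln|Q|=O(d\ln d)$.

A *random set with $N$ draws* is the union of $N$ independent uniform residue classes from $Q$. Its density is at most $N/3^d$. It misses a given $F\subset\Gamma$ of diameter below $3$ with probability at most $\exp(-N|F|/|Q|)$.

For $\beta\in[1/2,1]$ let $E=\Gamma\cap B_\beta$. Comparing grid points with volumes gives $|E|=\Theta(\kappa_d\beta^dd^{2d})$. For a unit vector $n$ and $s\in[0,1]$, the cap $\{e\in B_\beta:\langle n,e\rangle\ge s\beta\}$ lies in a ball of radius $\beta\sqrt{1-s^2}$. The same comparison gives, uniformly in $n$ and $s$,

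$$|\{e\in E:\langle n,e\rangle\ge s\beta\}|\le\left(\sqrt{1-s^2}+o(1)\right)^d|E|.\tag{4}$$

A *conflict graph* is a graph on $\{1,\dots,R\}\times E$ with no edge inside any set $\{i\}\times E$. Its edges mark pairs of displacements that two robots may not use together.

**Lemma 5.** *Let $\mathcal H$ be a family of conflict graphs of maximum degree at most $|E|/4$, and let $\Lambda\ge0$. Suppose that for each set $I$ of robots, the members of $\mathcal H$ induce at most $\exp(\Lambda|I|)$ distinct graphs on $I\times E$. Then there are periodic sets $\mathcal X_1,\dots,\mathcal X_R$, each of density*

$$O(\Lambda+\ln R+d\ln d)/(\kappa_d\beta^d),$$

*with the following property. For every $H\in\mathcal H$ and $x\in(\mathbb R^d)^R$, there are pairwise nonadjacent vertices $(i,e_i)$ of $H$ and points $z_i\in\mathcal X_i$, $1\le i\le R$, with $\|z_i-x_i-e_i\|\le1/d$.*

*Proof.* We use Haxell's theorem [9] in the form [10, Theorem 2]. Let the vertices of a graph be partitioned into independent classes. Suppose that for every $k\ge1$, every union of $k$ classes, and every set $W$ of at most $2(k-1)$ vertices in that union, some vertex of the union has no neighbor in $W$. Then some independent set contains a vertex of every class.

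Let the $\mathcal X_i$ be independent random sets with $N$ draws, and put $m=N|E|/|Q|$. A *test of size $k$* consists of:

- a set $I$ of $k$ robots;
- a residue $x_i'\in Q$ for each $i\in I$;
- a graph induced on $I\times E$ by a member of $\mathcal H$;
- a set $W$ of at most $2k$ of its vertices.

By the degree bound, at least $k|E|/2$ vertices $(i,e)\in I\times E$ have no neighbor in $W$. The test *fails* if none of them satisfies $x_i'+e\in\mathcal X_i$. This has probability at most $\exp(-mk/2)$.

There are at most $\big(R|Q|\exp(\Lambda)(R|Q|+1)^2\big)^k$ tests of size $k$. So for a suitable $m=O(\Lambda+\ln R+d\ln d)$, with positive probability no test of any size fails. Fix such an outcome. The densities are at most $N/3^d=O(m/(\kappa_d\beta^d))$.

Given $H$ and $x$, let $x_i'$ be a point of $\Gamma$ nearest to $x_i$. The classes $\{(i,e):x_i'+e\in\mathcal X_i\}$ satisfy Haxell's condition in $H$. Choose an independent vertex $(i,e_i)$ from each class, and set $z_i=x_i'+e_i$. ∎

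Small teams need a different construction, in which the robots choose their samples one after another.

**Lemma 6.** *Fix $k\ge1$ and let $h_k=\sqrt{(k+1)/(2k)}$. There is a periodic set $Y_k\subset\mathbb R^d$ of density at most $(h_k-o(1))^{-d}/\kappa_d$ that meets $\bigcap_{j=0}^{k-1}B_1(y_j)$ whenever $\{y_0,\dots,y_{k-1}\}$ has diameter at most $1$.*

*Proof.* The points lie in a $(k-1)$-flat. By Jung's theorem they are within $\rho=\sqrt{(k-1)/(2k)}$ of some point $c$ of that flat. So $\bigcap_jB_{1-3/d}(y_j)$ contains every point $c+u+w$ with $u$ parallel to the flat, $w$ orthogonal to it, and

$$\|u\|\le1/d,\qquad\|w\|^2\le(1-3/d)^2-(\rho+1/d)^2.$$

Since $1-\rho^2=h_k^2$, these points fill a volume $V=(h_k-o(1))^d\kappa_d$.

Round each $y_j$ to a nearest $y_j'\in\Gamma$, and let $F=\Gamma\cap\bigcap_jB_{1-1/d}(y_j')$. Then $F\subset\bigcap_jB_1(y_j)$. The grid cells centered at the points of $F$ cover $\bigcap_jB_{1-3/d}(y_j)$, so $|F|\ge Vd^{2d}$.

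Up to translation by $3\mathbb Z^d$, there are at most $|Q|^k$ sets $F$. With positive probability, a random set of density $O(kd\ln d)/V$ meets all of them. ∎

**Lemma 7.** *There is a joint $1$-cover by $R$ periodic sets, each of density at most $(c(R,d)+o(1))^d/\kappa_d$, uniformly in $R$.*

*Proof. Fixed team.* The sets $Y_1,\dots,Y_R$ form a joint $1$-cover. Indeed, put $e_0=0$, and for $k=1,\dots,R$ choose $z_k\in Y_k\cap\bigcap_{j<k}B_1(x_k+e_j)$ and set $e_k=z_k-x_k$.

These sets have unequal densities, so we rotate the order of choice. Split the coordinates into $R$ blocks, whose sizes $d_b$ differ by at most one. In block $b$, give robot $i$ the $d_b$-dimensional set $Y_{i+b}$ scaled by $\sqrt{d_b/d}$, with indices taken cyclically in $\{1,\dots,R\}$. Let $\mathcal X_i$ be the product of its sets over all blocks.

Choosing samples in each block separately gives $\|e_i-e_j\|^2\le\sum_bd_b/d=1$ for all $0\le i<j\le R$. By (1), $\prod_b(d_b/d)^{d_b/2}\kappa_{d_b}=(1+o(1))^d\kappa_d$. Each robot uses each $Y_k$ once, so its density is at most

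$$\frac{(1+o(1))^d}{\kappa_d}\prod_{k=1}^Rh_k^{-d/R}=\frac{(1+o(1))^d}{\kappa_d}\left(\frac{2^R}{R+1}\right)^{d/(2R)}.$$

*Growing team with $s^*<1$.* Fix $s\in(s^*,1)$ and let $\beta=\beta_s$. Join $(i,e)$ to $(j,e')$, $i\ne j$, when $\|e-e'\|>1$. Such a pair satisfies $-2\langle e,e'\rangle>1-2\beta^2=2\beta^2s$, so $e'$ lies in the cap of (4) with $n=-e/\|e\|$. The maximum degree is therefore at most

$$R\left(\sqrt{1-s^2}+o(1)\right)^d|E|=o(|E|).$$

Apply Lemma 5 to this single graph, noting that $\ln R=O(d)$. We obtain a joint $(1+2/d)$-cover with densities $O(d\ln d)/(\kappa_d\beta_s^d)$. Rescaling it to a joint $1$-cover costs a constant factor. Let $s$ decrease to $s^*$.

*Growing team with $s^*=1$.* Give every robot the set $\frac12Y_1$, and choose all displacements in $B_{1/2}$. ∎

Scaling the cover of Lemma 7 by $(1-1/d)\delta$ and applying Lemma 4 gives

$$N_R(d,\delta)\le\frac{(c(R,d)+o(1))^d}{\kappa_d\delta^d}$$

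for every $\delta$. This completes the proof of Theorem 1.

## III. Improved sampling for ball robots

The robots of Lemma 3 restrict one another in all directions. A ball restricts a neighbor in only one direction, and a packing of balls leaves room for a limited number of neighbors. These two effects together remove the exponential price.

**Theorem 8** (Sufficient conditions for ball robots). *For all $R$ and $\delta$ there are sample sets with*

$$|\mathcal X_i|\le\frac{(1+o(1))^d\ln(2R)}{\kappa_d\delta^d}$$

*that, with radii $2\delta$, are $(\infty,\delta)$-complete for all problems whose body is a ball of diameter at least $\delta$. The $o(1)$ term depends only on $d$.*

The intuition is that two random displacements of length $\delta$ close a gap of width $\delta$ with probability about $(3/4)^d$, whereas the kissing number is at most $1.321^d$ for large $d$ [12]. The product $1.321\cdot\frac34$ is just below $1$. Lemma 5 needs a worst-case version of this comparison, which we prove first.

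### A. A packing estimate

Let $M_d(\rho)$ be the largest number of points in $B_\rho$ with pairwise distances at least $1$. The function $f(\rho)=\limsup_dM_d(\rho)^{1/d}$ is finite and nondecreasing. For $t\in[0,1]$ define

$$g(t)=\sqrt{1-t^2+\max(\tfrac12-t,0)^2},\qquad h(t)=\sqrt{1-(1-t)^2}.$$

Note that $g$ is decreasing and $h$ is increasing.

**Lemma 9.** *For every $\beta\in(0,1)$, $\ \sup_{0\le t\le\beta}f(g(t))\,h(t)<1$.*

*Proof.* We use two standard facts (see [13, Section 2]).

The first is the Kabatiansky–Levenshtein bound [12], [13, Eq. (2.6)]. A spherical code in $\mathbb R^d$ with minimum angle $\theta\in(0,\pi/2)$ has at most $((1+a)^{1+a}a^{-a}+o(1))^d$ points, where $a=(1-\sin\theta)/(2\sin\theta)$. Lifting $B_\rho$ to a hemisphere of radius $\rho$ in $\mathbb R^{d+1}$ does not decrease distances. Taking $2\rho\sin(\theta/2)=1$, we get for $\rho>1/\sqrt2$

$$f(\rho)\le(1+a)^{1+a}a^{-a},\qquad a=\frac{\rho^2}{\sqrt{4\rho^2-1}}-\frac12.\tag{5}$$

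Letting $\rho$ decrease to $1/\sqrt2$ shows that $f(\rho)=1$ for $\rho\le1/\sqrt2$.

The second fact is that $f(\rho)/\rho$ is nonincreasing. For $\rho>\rho_0$, place a ball of radius $\rho_0$ at a uniform point of $B_{\rho_1}$, where $\rho_1^2=\rho^2-\rho_0^2$. By (2) with $w=\rho_0\rho_1/\rho$, it covers each point of $B_\rho$ with probability at least $(\rho_0/\rho-o(1))^d$. Hence $f(\rho_0)\ge(\rho_0/\rho)f(\rho)$.

Now $g(t)^2+h(t)^2=\frac32-2(\frac12-t)^2+\max(\frac12-t,0)^2\le\frac32$, so $g(t)h(t)\le\frac34$. By (5), $f(0.82)\le1.092$. So whenever $g(t)\ge0.82$,

$$f(g(t))\,h(t)\le\frac{1.092}{0.82}\cdot\frac34<0.999.$$

The table gives upper bounds for the remaining $t\le0.71$, using (5).

| Range of $t$ | $g(t)$ | $a$ | $f(g(t))$ | $h(t)$ | Product |
|---|---|---|---|---|---|
| $g(t)<0.82$, $t\le0.59$ | 0.820 | 0.0173 | 1.092 | 0.913 | 0.998 |
| $[0.59,0.62]$ | 0.808 | 0.0143 | 1.079 | 0.925 | 0.999 |
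| $[0.62,0.67]$ | 0.785 | 0.0092 | 1.054 | 0.944 | 0.995 |
| $[0.67,0.71]$ | 0.750 | 0.0032 | 1.022 | 0.958 | 0.980 |

For $0.71\le t\le\beta$ we have $g(t)<1/\sqrt2$, so the product is at most $h(\beta)<1$. ∎

### B. Proof of Theorem 8

Rescale so that $\delta=1$. Let $D\ge1$ be the diameter of the robots, and put $\Delta=D+1\ge2$. In a $1$-clear configuration, the centers are more than $\Delta$ apart. Fix $\eta\in(0,1/2)$ and put $\beta=1-\eta$.

For any $x$ whose points are more than $\Delta$ apart, let $n_{ij}$ be the unit vector from $x_i$ toward $x_j$. Define a conflict graph $H(x,D)$ by joining $(i,e)$ to $(j,e')$, $i\ne j$, when

$$\langle n_{ij},(x_j+e')-(x_i+e)\rangle\le D+\eta^2.\tag{6}$$

Let $\mathcal H$ consist of these graphs, over all such $x$ and all $D\ge1$. We check the two hypotheses of Lemma 5.

*Degrees.* Fix a vertex $(i,e)$. For $j\ne i$ write $\|x_j-x_i\|=\Delta+y_j$ with $y_j>0$, and put $t_j=\langle n_{ij},e\rangle-y_j\le\beta$. Condition (6) becomes

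$$\langle-n_{ij},e'\rangle\ge1-t_j-\eta^2.$$

The right side is at least $\beta(1-t_j)$, because $1-t_j\ge\eta$. So robot $j$ contributes no neighbor if $t_j<0$. By (4), it contributes at most $(h(t_j)+o(1))^d|E|$ neighbors otherwise.

Next we count the robots with $t_j\ge t$, for $t\in[0,\beta]$. Put $\mu=\max(1,\Delta t)$. For each such robot,

$$\begin{aligned}\|x_j-x_i-\mu e\|^2&\le(\Delta+y_j)^2-2\mu(\Delta+y_j)(t+y_j)+\mu^2\\&\le\Delta^2-2\mu\Delta t+\mu^2\\&=\Delta^2(1-t^2)+(\mu-\Delta t)^2\ \le\ \Delta^2g(t)^2.\end{aligned}$$

The second line uses $\mu\ge1$, and the last inequality uses $\Delta\ge2$. These centers are more than $\Delta$ apart, so there are at most $M_d(g(t))$ of them.

By Lemma 9 and the uniform continuity of $h$, we can split $[0,\beta]$ into finitely many intervals $[t,t']$ with $f(g(t))h(t')<1$. The degree of $(i,e)$ is then at most

$$\sum_{[t,t']}M_d(g(t))\,(h(t')+o(1))^d\,|E|=o(|E|),$$

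uniformly in $x$, $D$ and $R$.

*Number of graphs.* Put $v=x_j-x_i$ and $F=\langle v,v+e'-e\rangle$. Condition (6) is determined by the signs of $F$ and $F^2-(D+\eta^2)^2\|v\|^2$. For $k$ robots this gives at most $(k|E|)^2$ polynomials of degree at most $4$ in $dk+1$ variables, one of which is $D$.

By Warren's theorem, in the version that allows zero signs [15], [16], $M$ polynomials of degree at most $4$ in $n$ variables have at most $(CM)^n$ sign patterns, with $C$ absolute. So we may take $\Lambda=O(d\ln R+d^2\ln d)$.

*Completeness.* Take the sets given by Lemma 5. Their property, too, is preserved when they are translated independently. For a $1$-clear solution $\Sigma$ and $x=\Sigma(\tau)$, define

$$U_\tau=\{z:\ \|z_i-x_i\|<1\text{ for all }i,\ \ \langle n_{ij},z_j-z_i\rangle>D\text{ for all }i\ne j\}.$$

This set is convex, consists of free configurations, and contains $x$. Its defining inequalities are strict and continuous in $\tau$. Once $2/d\le\eta^2$, it also contains the point $z$ that Lemma 5 provides for $H(x,D)$ and $x$. Lemma 4 now yields a solution in the TR.

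The densities are $O(d\ln R+d^2\ln d)/(\kappa_d(1-\eta)^d)$ for all $d\ge d_0(\eta)$. Letting $\eta$ tend slowly to zero proves the theorem. ∎

## IV. Near-optimal tensor roadmaps with fewer samples

### A. Finite stretch

Joint covers also improve the guarantee on path quality. We follow the schedule of [1], in which robots advance one at a time, but we choose the samples for many waypoints together.

**Theorem 10** (Sufficient conditions for $(\varepsilon,\delta)$-completeness). *Fix $\varepsilon>0$ and let $\ln R=o(d)$. For every $\delta$ there is one sample set $\mathcal X$, shared by all the robots, with*

$$|\mathcal X|\le\frac{\big(\sqrt2\,(1+2/\varepsilon)+o(1)\big)^d}{\kappa_d\delta^d},$$

*that is $(\varepsilon,\delta)$-complete with radii $2\delta$ for translating robots of every shape. If $\sqrt2$ is replaced by $\sqrt{\pi e/2}$, then $\mathcal X$ can be a cubic grid.*

*Proof.* Put

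$$M=(d+1)R,\qquad\beta=\frac{\varepsilon\delta}{\varepsilon+2+2/d},\qquad\rho=\frac{\delta-\beta}2.$$

We construct a set $\mathcal X$ such that $M$ copies of it form a joint $\beta$-cover.

*The sample sets.* For the first claim, take the $M$ sets of Lemma 7, scale them by $\beta$, translate them suitably, and form their union. The size bound follows from $\ln M=o(d)$ and $c(M,d)\le\sqrt2+o(1)$.

For the second claim, take $w\mathbb Z^d$ with $w=\beta\big(d/4+\sqrt{d\ln(M+1)}\big)^{-1/2}$. We use the standard device of rounding with a shared random shift. Given $x_1,\dots,x_M$ and $x_0=0$, draw $u$ uniformly from $[0,1)^d$. Set $z_i=w\lfloor x_i/w+u\rfloor$ coordinatewise and $e_i=z_i-x_i$, so that $e_0=0$.

The coordinates of $(e_i-e_j)/w$ are independent. Each has mean zero and is supported on two values in $[-1,1]$ that differ by $1$. Their squares thus lie in $[0,1]$ and have mean at most $1/4$. Hoeffding's inequality gives $\Pr[\|e_i-e_j\|>\beta]\le(M+1)^{-2}$, so some $u$ works for all pairs. The size bound follows from (1).

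*The trajectory.* Let $\Sigma$ be a $\delta$-clear solution of finite cost. Cut $\sigma_i$ into $\ell_i=\max(1,\lceil\|\sigma_i\|/(2\rho)\rceil)$ arcs of equal length, and call their endpoints *waypoints*. Robot $i$ *switches* to its next waypoint when $\sigma_i$ reaches the middle of the arc leading to it. Its current waypoint is always within $\rho$ of $\sigma_i(\tau)$. At a switch, both waypoints are.

Order all the switches by time, breaking ties arbitrarily. End an *epoch* after every $dR$ switches to interior waypoints. An epoch involves at most $M$ interior waypoints, counting those that are current when it begins.

In each epoch, represent these waypoints by samples using the joint cover. Starts and goals represent themselves, with displacement $0$. Within an epoch all displacements have norm at most $\beta$, and any two differ by at most $\beta$.

At a switch, one robot moves to the representative of its next waypoint. Between epochs, all the robots move simultaneously from the old to the new representatives of their current waypoints. In either case, if the move occurs at time $\tau$, both of its ends lie in

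$$\Sigma(\tau)+2\rho K_R+\beta K_R=\Sigma(\tau)+\delta K_R.$$

This set is convex and free, and no robot moves more than $2\delta$. So each move is a TR edge.

*The cost.* If $\ell_i=1$, the single switch of robot $i$ costs at most $\|\sigma_i\|$. Otherwise $\rho\ell_i\le2\rho(\ell_i-1)\le\|\sigma_i\|$, and its switches cost at most $\|\sigma_i\|+\beta\ell_i\le(1+\beta/\rho)\|\sigma_i\|$.

There are at most $\operatorname{cost}(\Sigma)/(2\rho)$ interior waypoints, and hence at most $\operatorname{cost}(\Sigma)/(2\rho dR)$ changes of epoch. Each costs at most $2\beta R$. The total is at most

$$\left(1+\frac\beta\rho\Big(1+\frac1d\Big)\right)\operatorname{cost}(\Sigma)=(1+\varepsilon)\operatorname{cost}(\Sigma).$$

Since the TR is finite, we may take the infimum over $\Sigma$. ∎

### B. Comparison with previous work

Table I lists the base $b$ in sample sizes of the form $(b+o(1))^d/(\kappa_d\delta^d)$. The multi-robot proof in [1] uses only that the samples have covering radius $\varepsilon\delta/(2\varepsilon+4)$. We therefore also list what that proof gives with better coverings.

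| Result | Setting | Base $b$ |
|---|---|---|
| Lower bound of [2] | $R=1$ | $1$ |
| Staggered grid [1] † | any $R$ | $2.922$ |
| Proof of [1] with $A_d^*$ [3] † | any $R$ | $2.386$ |
| Proof of [1] with Rogers' coverings [6] † | any $R$ | $2$ |
| Theorem 10, cubic grid † | $\ln R=o(d)$ | $2.066$ |
| Theorem 10 † | $\ln R=o(d)$ | $1.414$ |
| Theorem 1, tight | $R=2$ | $1.075$ |
| Theorem 1, tight | $R=10$ | $1.254$ |
| Theorem 1, tight | $R=100$ | $1.382$ |
| Theorem 1, tight | $R=2^d$ | $1.932$ |
| Theorem 8 | balls of diameter $\ge\delta$, $\ln(2R)=e^{o(d)}$ | $1$ |

*Table I. Bases for $(\infty,\delta)$-completeness. Rows marked † give $(\varepsilon,\delta)$-completeness when the base is multiplied by $1+2/\varepsilon$.*

In low dimension, Theorem 1 shows that the prescription of [1] is close to optimal for large teams of arbitrary shape. As $\varepsilon\to\infty$ and $\delta\to0$, it uses $2^d\cdot2\kappa_d(d/8)^{d/2}$ samples per $\delta$-ball. This exceeds the lower bound $2^d$ of part 2 by a factor of $\pi/2$ in the plane, and by less than $1.93$ in three dimensions.

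## V. Discussion and future work

For translating robots of unknown shape, coordination has an exponential price already for two robots. For teams of subexponential size, that price is at most the square root of the factor $2^d$ charged before, up to subexponential terms. For balls of diameter at least $\delta$, it is subexponential in $d$ and at most logarithmic in $R$.

The improved upper bounds are asymptotic in $d$, and we do not claim savings in small dimension. Apart from the cubic grid, the sample sets come from probabilistic existence proofs. Explicit sets that attain $c(R,d)$ would be needed to test the bounds in a planner.

We determined the exact rate only for $\varepsilon=\infty$, and we do not know whether the factor $1+2/\varepsilon$ in Theorem 10 is optimal. The price for general convex bodies is also open, as is the price for rotating robots, whose collisions do not depend only on the difference of their configurations.
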